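# How Many Passes Does Personalized Truncation Need?

Claude

*Autonomous unpublished manuscript*

The personalized truncation mechanism of Sun, Dong, Qiu and Yi estimates a sum of jointly owned values under *personalized differential privacy (PDP)*, with an error within a polylogarithmic factor of the best truncation. To do so, it solves linear programs over the whole join result. We ask whether a few GROUP BY passes could replace these programs, and prove that in two natural models they cannot.

First, let each user's total be at most $B$, and let each value be truncated by an arbitrary function of its $k$-hop neighborhood. Over a large enough user universe, every such rule that keeps an isolated unit value has sensitivity at least $B/(32(2\log B)^{2k-1})$. For fixed $k$ and a bounded number of owners per value, we give a rule that matches this up to $O((\log\log B)^{2k})$. Each further pass thus saves two logarithmic factors.

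Second, consider mechanisms that may calibrate noise in any way, but read the data through $k$ passes in which identities serve only as join keys. Let $b=\min\{B,1/\varepsilon_{\min}\}$. If enough users share the smallest budget $\varepsilon_{\min}$, such mechanisms lose a factor $b/(\log b)^{O(k)}$ against the best truncation. With at most two owners per value and budgets at most 1, one pass already achieves the factor $b$, up to polylogarithmic terms.

Additional Key Words and Phrases: Differential privacy; SJA queries; locality; lower bounds

## 1 INTRODUCTION

A select-join-aggregate query under user-level privacy reduces to the following problem. An instance $\mathbf I$ assigns a non-negative integer $\mathbf I(e)$ to each set $e$ of users, who own it jointly. Each user's values total at most $B$, and the goal is to estimate $\mathrm{Sum}(\mathbf I)=\sum_e\mathbf I(e)$. Under PDP, each user $u$ has their own privacy budget $\Phi(u)$. The bound $B$ must cover every possible instance, so noise proportional to $B$ is usually useless.

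*Personalized truncation.* Sun et al. [18] give each user a threshold $\boldsymbol\tau(u)$ and replace the sum by

$$\mathrm{LP}_{\boldsymbol\tau}(\mathbf I)=\max\Big\{\sum_e y_e:\ 0\le y_e\le \mathbf I(e),\ \ \sum_{e\ni u}y_e\le\boldsymbol\tau(u)\text{ for all }u\Big\}.\tag{1}$$

User $u$ can change this quantity by at most $\boldsymbol\tau(u)$. Their mechanism comes within a polylogarithmic factor of

$$\mathrm{OPT}(\mathbf I)=\min_{\boldsymbol\tau}\Big(\mathrm{Sum}(\mathbf I)-\mathrm{LP}_{\boldsymbol\tau}(\mathbf I)+\max_u\frac{\boldsymbol\tau(u)}{\Phi(u)}\Big).\tag{2}$$

Relative to this benchmark, little accuracy is left to gain. The cost leaves much more room: they report running times up to two orders of magnitude above those of the non-private queries.

*Truncation in a few passes.* A database engine would prefer to compute per-user totals with a GROUP BY, join them back to the values, rescale, and repeat a few times. Example 6.1 of [18] shows that capping each value on its own is not enough, and this is their reason for turning to (1). The obvious one-pass rule also fails.

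**Example 1.1.** Let the values be the edges of a graph and let all thresholds be 1. Give the edge $uv$ the weight $1/\max\{\deg u,\deg v\}$, so that every user's total is at most 1. A matching with $B$ edges has total weight $B$. Now add one user adjacent to one endpoint of each edge. The total falls to $B/2+1$, so the sensitivity is still $\Omega(B)$. □

A second pass could repair this example by discounting the edges of heavy users before counting degrees. One might hope that $k$ passes bring the sensitivity down to $B^{O(1/k)}$, since fractional matching, the unit case of (1), can be *approximated* within that factor in $k$ rounds [13]. The true trade-off is far worse.

*Our results.* A truncation rule is *$k$-local* if each truncated value depends only on the data within $k$ hops of it. It may use user identities and unlimited computation. Its *stretch* is $\alpha$ if each user $u$ changes the truncated sum by at most $\alpha\boldsymbol\tau(u)$. The program (1) has stretch 1, and capping each value has stretch $B$.

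1. For $k\ge1$ and at least $2B^{2k+1}$ users, every $k$-local rule that keeps an isolated unit value has sensitivity at least
$$\frac{B}{32\,(2\log B)^{2k-1}}.$$
At unit thresholds, this bounds the stretch from below (Theorem 4.1).
2. For fixed $k\ge 1$ and a bounded number of owners per value, a $k$-pass rule has stretch $O\big(B(\log\log B)^{2k}/\log^{2k-1}B\big)$ for all personalized thresholds, and no more bias than (1). With $O(\log B)$ passes its stretch is $B^{1-\Omega(1)}$ (Theorem 5.1).

The exponent $2k-1$ is therefore exact. Over a large universe, polynomial savings begin between $\Omega(\log B/\log\log B)$ and $O(\log B)$ passes.

A mechanism need not calibrate its noise to global sensitivity. We therefore also study arbitrary mechanisms that read the data through $k$ passes, using identities only as join keys. Put $b=\min\{B,1/\varepsilon_{\min}\}$.

3. If at least $b/\varepsilon_{\min}$ users have budget $\varepsilon_{\min}$, and $b$ is large relative to $k$, every such mechanism has error at least $b/(\log b)^{O(k)}$ times OPT on some instance (Theorem 6.1).
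4. With at most two owners per value and budgets at most 1, one pass gives error $b\cdot\mathrm{polylog}(B/\varepsilon_{\min})\cdot\mathrm{OPT}$ (Lemma 3.3 and Theorem 6.4).

So for two owners and constant budgets, the linear program can be replaced by one pass at a polylogarithmic loss. This is impossible for the very conservative users that motivate PDP. Suppose $n$ users have budget $1/\sqrt n$, the order of the smallest budget in the experiments of [18], and $B=n$. For every $k=o(\log n/\log\log n)$, no private $k$-pass mechanism can reliably distinguish the empty instance from a certain matching with $n^{1-o(1)}$ edges. The mechanism of [18] counts those edges to within $\widetilde O(\sqrt n)$.

## 2 RELATED WORK

PDP is due to Jorgensen et al. [10]. Truncation by flows and linear programs comes from the study of node privacy [3, 4, 12]. R2T [8] brought it to relational queries, and [18] personalized it.

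The closest algorithmic work avoids linear programming by greedy edge insertion. Day et al. [7] do so for unweighted graphs, and Aden-Ali et al. [1] obtain stretch 1 for sums of bounded edge weights in nearly linear time. These algorithms are sequential, and one decision can depend on a long chain of earlier ones. Theorem 4.1 shows that long-range dependence is unavoidable. Another approach pairs a simple estimator with smooth sensitivity [15] or a private test [9, 12, 17]. Our one-pass mechanism is a personalized version of that approach. Theorem 6.1 shows that the extra factor of $1/\varepsilon$ typical of it survives any constant number of passes.

We know of no earlier lower bound on the sensitivity of $k$-hop truncation for general $k$. The "locality" in Linder et al. [14] is a different quantity, the number of users a mechanism deletes. Raskhodnikova et al. [16] prove lower bounds for local node privacy, including for algorithms that see only degrees. There every message is privatized, whereas our curator is trusted and all intermediate results are exact.

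In distributed computing, Kuhn et al. [13] prove that the $k$-round approximation ratio for vertex cover and matching at maximum degree $B$ is $B^{\Theta(1/k)}$ for fixed $k$. Kapralov et al. [11] construct graphs with equal local statistics and very different matching sizes. Our bound of $B^{1-o(1)}$ shows that low sensitivity is a much stronger demand than approximation.

We borrow three tools. Gluing two copies of a graph along an independent set is familiar from Cauchy–Schwarz arguments [6]. That anonymous computation cannot tell a graph from its covers goes back to Angluin [2]. The iteration in Section 5 is a variant of the damped scaling used in unbalanced optimal transport [5].

## 3 PRELIMINARIES

### 3.1 The Privacy Model

We use the user-level model of [18]. A *value* of $\mathbf I$ is a nonempty set $e$ of users with $\mathbf I(e)>0$. There are finitely many values, and $\sum_{e\ni u}\mathbf I(e)\le B$ for each $u$. In particular, each user owns at most $B$ values. An instance has *arity* $r$ if every value has at most $r$ owners.

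Two instances are *neighbors on $u$* if one arises from the other by deleting values owned by $u$. A mechanism is $\Phi$-PDP if, on such instances, the probabilities of any event differ by a factor of at most $e^{\Phi(u)}$. Budgets add under composition [10].

A simple graph $G$ of maximum degree at most $B$ is an instance with a unit value on each edge. We identify graphs with their edge sets, so $|G|$ counts edges and isolated vertices are ignored. Deleting a vertex set $X$ gives $G-X$. We write $\log$ for $\log_2$.

As in [18], the minimum in (2) is over thresholds in $\{0,\dots,B\}$. A mechanism has *ratio* $\rho$ if, on every instance of the arity considered, its error is at most $\rho\cdot\mathrm{OPT}(\mathbf I)$ with probability at least $2/3$.

For the mechanisms we construct, we assume $0<\varepsilon_{\min}\le\Phi(u)\le1$. Let $t=\lceil\log(B/\varepsilon_{\min})\rceil+1$, and call $1,2,\dots,2^{t-1}$ the *scales*. A nonempty instance has $1\le\mathrm{OPT}\le B/\varepsilon_{\min}$, and $\lambda\Phi$ dominates the optimal thresholds once $\lambda\ge\mathrm{OPT}$. Hence it has a scale $\lambda^*$ with

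$$\mathrm{Sum}(\mathbf I)-\mathrm{LP}_{\lambda^*\Phi}(\mathbf I)\le\mathrm{OPT}(\mathbf I)\le\lambda^*\le2\,\mathrm{OPT}(\mathbf I).\tag{3}$$

### 3.2 Local Rules and Few-Pass Mechanisms

A *step* leads from a value to another value that shares an owner with it.

**Definition 3.1 (Local rule).** *A $k$-local rule is a function $F(\mathbf I)=\sum_e w_e$, summed over the values of $\mathbf I$. Here $w_e$ is any real function of $e$ and of the sub-instance of values within $k$ steps of $e$. It may depend on identities and on public parameters such as $\boldsymbol\tau$.*

For the second model, define *colors* of users and values as follows, with double braces denoting multisets:

$$\chi_0(u)=\Phi(u),\qquad \chi_i(e)=\big(\mathbf I(e),\{\!\{\chi_i(u):u\in e\}\!\}\big),\qquad \chi_{i+1}(u)=\big(\chi_i(u),\{\!\{\chi_i(e):e\ni u\}\!\}\big).$$

**Definition 3.2 (Few-pass mechanism).** *The summary $h_k(\mathbf I)$ is the histogram of $\chi_k(e)$ over the values of $\mathbf I$. A $k$-pass mechanism is any randomized function of $h_k(\mathbf I)$.*

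A pass joins the values with a table of per-user states, groups by user, and applies any aggregate. The color $\chi_i(u)$ records everything that $i$ such passes can learn about $u$. Global aggregates between passes add nothing, because $h_k$ determines the earlier histograms. The definition does exclude ordering or hashing users by identity.

Low stretch gives a low ratio through the selection procedure of [8, 18].

**Lemma 3.3.** *Suppose that for all thresholds $\boldsymbol\tau$, the function $F_{\boldsymbol\tau}$ has stretch $\alpha$ and $\mathrm{LP}_{\boldsymbol\tau}\le F_{\boldsymbol\tau}\le\mathrm{Sum}$. Then some $\Phi$-PDP mechanism that reads only the numbers $F_{\lambda\Phi}(\mathbf I)$ has ratio $1+4\alpha t\ln(3t)$.*

*Proof.* For each scale $\lambda$, release $F_{\lambda\Phi}(\mathbf I)+\mathrm{Lap}(\alpha t\lambda)-\alpha t\lambda\ln(3t)$. Each release is $\Phi/t$-PDP. Return the maximum of these numbers and 0. With probability at least $2/3$, no noise term exceeds its offset in absolute value. Then no candidate exceeds $\mathrm{Sum}(\mathbf I)$, and (3) bounds the error of the candidate at $\lambda^*$. □

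Write $x_e=\min\{\mathbf I(e),\min_{u\in e}\boldsymbol\tau(u)\}$ for the *capped values*. Every feasible solution of (1) has $y_e\le x_e$. So the 0-local rule $\sum_ex_e$ satisfies the lemma with $\alpha=B$.

## 4 A LOWER BOUND FOR LOCAL RULES

Any rule that leaves an instance alone when nobody exceeds their threshold must keep an isolated unit value whose owners have thresholds at least 1. This is all we assume about accuracy.

**Theorem 4.1.** *Let $k\ge1$ and $B\ge2$, and let $V$ be a set of $2B^{2k+1}$ users. Let $F$ be a $k$-local rule that equals 1 on every one-edge graph on $V$. Then there are neighboring bipartite graphs on $V$, of maximum degree at most $B$, on which $F$ differs by at least $B/(32(2\log B)^{2k-1})$.*

The proof tracks how strongly two vertex sets interact. If one set consists of high-degree vertices, it has few members, so low sensitivity makes the interaction small. We can double the degrees in a set at the price of new interactions that are one hop longer. After $\log B$ doublings the degrees are high, and locality makes all sufficiently long interactions vanish.

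For a real or vector-valued function $f$ on graphs, put $\hat f(S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(T)$. Then $f(G)=\sum_{S\subseteq G}\hat f(S)$. The *interaction* of vertex sets $X$ and $W$ is

$$J(G;X,W)=f(G)-f(G-X)-f(G-W)+f(G-X-W)=\sum_{\substack{S\subseteq G\\ S\text{ touches }X\text{ and }W}}\hat f(S).$$

Call $f$ *short* if $\hat f(S)\ne0$ implies that $S$ is nonempty and any two of its edges are within $2k$ steps in $S$. Such an $S$ is connected and has diameter at most $2k+1$.

**Lemma 4.2.** *Every $k$-local rule is short.*

*Proof.* Clearly $\hat F(\emptyset)=0$. Suppose two edges of $S$ are more than $2k$ steps apart. Then each $e\in S$ has some $e'\in S$ more than $k$ steps away. For $e\in T\subseteq S$, adding or removing $e'$ does not change $w_e$. So the contribution of $e$ to the alternating sum $\hat F(S)$ cancels. □

Call $(G;X,W)$ an *$s$-triple* if $G$ is bipartite, each of $X$ and $W$ lies within one side, and their distance is at least $s\ge1$. For a short function, all $(2k+2)$-triples have zero interaction.

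To *double* a triple along $Z\subseteq W$, take copies $G_0,G_1$ of $G$ and identify the two copies of each vertex of $Z$. Call the result $G^+$. It has $2|G|$ edges, the degrees in $Z$ are doubled, and all other degrees are unchanged. Let $X^+$ and $W^+$ consist of all copies of $X$ and $W$. Let $X_i$ be the copy of $X$ in $G_i$, and let $Y_i$ be the set of neighbors of $Z$ in $G_i$.

**Lemma 4.3.** *Let $f$ be short and invariant under isomorphism. For every $s$-triple,*

$$J(G^+;X^+,W^+)=2J(G;X,W)+J(G^+;X_0,Y_1)+J(G^+-X_0;X_1,Y_0).\tag{4}$$

*The triple on the left is an $s$-triple, and the last two are $(s+1)$-triples.*

*Proof.* Consider the connected sets $S$ counted on the left. Those inside one copy contribute $2J(G;X,W)$. A connected set with edges in both copies passes through $Z$, so it touches $W^+$, $Y_0$ and $Y_1$. It is therefore counted exactly when it touches $X_0$ or $X_1$.

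Those that touch $X_0$ are precisely the connected sets touching $X_0$ and $Y_1$. The rest are precisely the connected sets that avoid $X_0$ and touch $X_1$ and $Y_0$. This proves (4).

Paths in $G^+$ project to walks in $G$, so $X^+$ and $W^+$ are at distance at least $s$. A path from $X_i$ to $Y_{1-i}$ must reach $Z$ and then use at least one more edge. □

Lemma 4.3 alone would give the theorem with exponent $2k$. The next lemma saves one logarithm. Fix a power of two $\Delta$, and call a vertex a *hub* if its degree exceeds $\Delta/2$.

**Lemma 4.4.** *Let $f$ be as above, and let $(G;X,W)$ be a $2k$-triple of maximum degree at most $\Delta$. Then $\Delta^2J(G;X,W)$ is a signed sum of the interactions of three triples. Each has $\Delta^2|G|$ edges and maximum degree at most $\Delta$, and one of its two sets consists of hubs.*

*Proof.* For $v\in X\cup W$, let $m_v$ be the power of two with $\Delta/2<m_v\deg v\le\Delta$. Partition $\{1,\dots,\Delta\}$ into *$v$-blocks* of size $m_v$. Take disjoint copies $G_{pq}$ for $1\le p,q\le\Delta$, and consider two gluings.

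- For $v\in X$, identify its copies in $G_{pq}$ and $G_{p'q}$ whenever $p,p'$ share a $v$-block.
- For $v\in W$, identify its copies in $G_{pq}$ and $G_{pq'}$ whenever $q,q'$ share a $v$-block.

Each gluing turns all copies of its set into hubs. No parallel edges arise, because $X\cup W$ is independent. Let $J_X$, $J_W$ and $J_{XW}$ be the interactions between all copies of $X$ and all copies of $W$ after the first gluing, the second, and both.

After both gluings, take two edges whose copies differ in both indices. A sequence of steps between them changes $p$ at a copy of a vertex of $X$, and changes $q$ at a copy of a vertex of $W$. These two vertices are at distance at least $2k$, so the sequence has at least $2k+1$ steps. Hence every $S$ with $\hat f(S)\ne0$ has constant $q$ or constant $p$.

The sets with constant $q$ contribute $J_X$, those with constant $p$ contribute $J_W$, and those with both constant contribute $\Delta^2J(G;X,W)$. Thus $J_{XW}=J_X+J_W-\Delta^2J(G;X,W)$. □

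*Proof of Theorem 4.1.* Let $\Delta=2^\ell$ be the largest power of two not exceeding $B$. We use only bipartite graphs with maximum degree at most $\Delta$ and at most $\Delta^{2k+1}$ edges, all of which fit on $V$. Let $\Gamma$ be the largest difference of $F$ on two such neighboring graphs.

Let $f(G)$ be the average of $F$ over all injective placements of $G$ on $V$. A uniform placement restricts to a uniform placement of any subgraph. So $f$ is short, is invariant under isomorphism, equals 1 on a single edge, and changes by at most $\Gamma$ when a vertex is deleted.

If one set of a triple consists of hubs, it has at most $2|G|/\Delta$ vertices. In that case

$$|J(G;X,W)|\le c\,|G|,\qquad\text{where } c=4\Gamma/\Delta.\tag{5}$$

For $1\le s\le2k$, let $\mu_s$ be the maximum of $|J(G;X,W)|/|G|$ over $s$-triples with $1\le|G|\le\Delta^{s-1}$. A single edge with its two endpoints shows that $\mu_1\ge1$. Lemma 4.4 and (5) show that $\mu_{2k}\le3c$.

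Now take an $s$-triple with $s<2k$, and double it repeatedly along the non-hubs of its second set. After at most $\ell$ doublings that set consists of hubs. Throughout, degrees are at most $\Delta$ and there are at most $\Delta^s$ edges. By (4), each doubling changes the interaction per edge by at most $2\mu_{s+1}$. Together with (5), this gives

$$\mu_s\le c+2\ell\,\mu_{s+1}.$$

It follows that

$$1\le\mu_1\le c\sum_{i=0}^{2k-2}(2\ell)^i+3c(2\ell)^{2k-1}\le4c(2\ell)^{2k-1}.$$

Since $\Delta>B/2$ and $\ell\le\log B$, the bound on $\Gamma$ follows. □

Random rules do no better. If a rule is $k$-local for each value of a data-independent seed, the proof applies to its expectation.

*Compare with no truncation.* Suppose the users of $V$ have budget $\varepsilon$. The plain Laplace mechanism protects them with noise of scale $B/\varepsilon$. Adding Laplace noise to a rule covered by Theorem 4.1 still requires scale at least $B/(32\varepsilon(2\log B)^{2k-1})$, however small their positive integer thresholds are.

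## 5 A MATCHING RULE

The rule of Example 1.1 fails because it reacts too strongly to a change of degree. We instead scale each user by a small power $\eta$ of their overload, so that a perturbation shrinks by a factor of about $\eta$ in each pass. This alone would save about one logarithm per pass.

The second logarithm comes from a correction term. With $\psi(z)=\int_z^1y^{-1/\eta}\,dy$, it makes the output stationary at a fixed point of the iteration, so that errors enter only at second order.

**Algorithm 1: Damped Truncation**

> **Input:** $\mathbf I$, real thresholds $\boldsymbol\tau\ge0$, $k$, $\eta$
>
> 1. Compute the capped values $x_e$, discard those equal to 0, and set $z^0_v=1$ for each remaining user $v$.
> 2. For $i=0,\dots,k-1$, set
> $$L^i_v=\sum_{e\ni v}x_e\prod_{w\in e\setminus\{v\}}z^i_w,\qquad z_v^{i+1}=\max\{1,\,L_v^i/\boldsymbol\tau(v)\}^{-\eta}.$$
> 3. **Return** $F=\sum_ex_e\prod_{v\in e}z_v^k+\sum_v\boldsymbol\tau(v)\psi(z_v^k)$.

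**Theorem 5.1.** *Let $r\ge2$, $B\ge3$, $k\ge1$ and $0<\eta\le1/(6r^2)$, and put $\sigma=r\eta$. On instances of arity $r$ and for all thresholds, Algorithm 1 is a $k$-local rule with $\mathrm{LP}_{\boldsymbol\tau}\le F\le\mathrm{Sum}$. Its stretch is at most*

$$B^{1+3\sigma^2}\,\big(\sigma^{2k}+4B^{-\eta}\big)\ln B.\tag{6}$$

For fixed $k$ and $r$ and large $B$, take $\eta=2k\ln\ln B/\ln B$. Then $B^{3\sigma^2}=O(1)$, and (6) becomes $O(B(\log\log B)^{2k}/\log^{2k-1}B)$. Alternatively, $\eta=1/(6r^2)$ and $k=\lceil\ln B\rceil$ give stretch at most $5B^{1-1/(12r^2)}\ln B$.

*Proof.* We begin with locality and bias. We have $F=\sum_ew_e$, where

$$w_e=x_e\Big(\prod_{v\in e}z_v^k+\sum_{v\in e}\frac{\boldsymbol\tau(v)\psi(z^k_v)}{L_v^0}\Big).$$

This depends only on values within $k$ steps of $e$. If $z=z_v^k<1$, then $\boldsymbol\tau(v)=L_v^{k-1}z^{1/\eta}\le L_v^0z^{1/\eta}$. Since $1/\eta\ge r+1$,

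$$\frac{\boldsymbol\tau(v)\psi(z)}{L_v^0}\le\int_z^1(z/y)^{r+1}dy\le\frac{1-z^r}{r}.$$

The AM–GM inequality, padded with ones to $r$ terms, gives $\prod_{v\in e}z^k_v\le1-\sum_{v\in e}(1-(z^k_v)^r)/r$. Hence $0\le w_e\le x_e$, and $F\le\mathrm{Sum}$.

In the other direction, $1\le\prod_{v\in e}z_v^k+\sum_{v\in e}(1-z_v^k)$. Multiply by $y_e$ for a feasible solution of (1), sum over $e$, and use $1-z\le\psi(z)$. This gives $\mathrm{LP}_{\boldsymbol\tau}\le F$.

We turn to the stretch. Consider neighbors on $u$. We may assume $\boldsymbol\tau(u)>0$, since otherwise the capped values agree. Multiply the capped values on which the instances differ by $s\in[0,1]$, and run lines 2 and 3 on the result. Define $L_v^k$ by the same formula as in line 2.

All quantities are Lipschitz in $s$, so it suffices to bound the derivative $\dot F$ for almost every $s\in(0,1)$. Each user owns at most $B$ values, so $L_v^i\le B\boldsymbol\tau(v)$ and $\sum_e\dot x_e\le B\boldsymbol\tau(u)$. Write $\theta_v^i=-\ln z_v^i$.

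*Consecutive iterates are close.* We have $0\le\theta^1_v\le\eta\ln B$. By induction, for $1\le i\le k$,

$$|\theta_v^i-\theta_v^{i-1}|\le\eta\sigma^{i-1}\ln B,\qquad|\ln L_v^i-\ln L_v^{i-1}|\le\sigma^i\ln B.\tag{7}$$

Indeed, the first bound for $i$ implies the second for $i$, which implies the first for $i+1$. So replacing up to $r$ factors $z^{i-1}$ of a product by the corresponding $z^i$ multiplies it by at most $\kappa_i$, where $\kappa_1=1$ and $\kappa_i=B^{\sigma^i}$ for $i\ge2$. Note that $\kappa_i\le B^{\sigma^2}$ and $\prod_i\kappa_i\le B^{2\sigma^2}$.

*The direct effect.* Let $a_i=\sum_e\dot x_e\prod_{v\in e}z_v^i$. Then $a_0\le B\boldsymbol\tau(u)$. For $i\ge1$, put $m=\sum_e\dot x_e\prod_{w\in e\setminus\{u\}}z_w^{i-1}$. We have $m\le B\boldsymbol\tau(u)$ and $L_u^{i-1}\ge sm$, so

$$a_i\le\kappa_iz_u^im\le\kappa_is^{-\eta}\boldsymbol\tau(u)^{\eta}m^{1-\eta}\le A:=s^{-\eta}B^{1-\eta+\sigma^2}\boldsymbol\tau(u).$$

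*The propagated effect.* Let $S_i=\sum_vz_v^{i-1}L_v^{i-1}|\dot\theta_v^i|$. We have $|\dot\theta_v^i|\le\eta|\dot L_v^{i-1}|/L_v^{i-1}$, and each value has at most $r$ owners. Therefore

$$S_i\le\eta\sum_vz_v^{i-1}|\dot L_v^{i-1}|\le\sigma\Big(a_{i-1}+\sum_wz_w^{i-1}L_w^{i-1}|\dot\theta_w^{i-1}|\Big).$$

The last sum is 0 for $i=1$, and is at most $\kappa_{i-1}S_{i-1}$ for $i\ge2$. Unrolling gives

$$\kappa_kS_k\le B^{2\sigma^2}\sum_{i=0}^{k-1}\sigma^{k-i}a_i\le B^{2\sigma^2}\big(\sigma^kB\boldsymbol\tau(u)+A\big).$$

*Cancellation.* Where $z_v^k<1$, we have $\boldsymbol\tau(v)\psi'(z_v^k)=-L_v^{k-1}$. Where $z_v^k=1$, its derivative is 0 if it exists. Hence

$$\dot F=a_k+\sum_v(L_v^k-L_v^{k-1})\,\dot z_v^k.$$

By (7),

$$z_v^k\,|L_v^k-L_v^{k-1}|\le z_v^k\max\{L_v^k,L_v^{k-1}\}\,\sigma^k\ln B\le\kappa_kz_v^{k-1}L_v^{k-1}\sigma^k\ln B.$$

It follows that

$$|\dot F|\le A+\sigma^k\ln B\cdot B^{2\sigma^2}\big(\sigma^kB\boldsymbol\tau(u)+A\big).$$

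Integrating over $s$, with $\int_0^1s^{-\eta}ds\le2$, proves (6). □

For $\boldsymbol\tau=\lambda\Phi$, the weight $w_e$ is a function of $\chi_k(e)$. Lemma 3.3 therefore turns Algorithm 1 into a $k$-pass mechanism.

## 6 ARBITRARY FEW-PASS MECHANISMS

Theorem 4.1 does not cover a mechanism that detects dangerous instances and adds more noise on them. We now show that this cannot help a few-pass mechanism much when budgets are small.

### 6.1 The Lower Bound

**Theorem 6.1.** *Let $k\ge1$, $b=\min\{B,1/\varepsilon\}\ge2$ and $R=2^{10}(4\log b)^{4k}$. Suppose that $b\ge4R$ and that at least $b/\varepsilon$ users have budget exactly $\varepsilon$. Then there is a matching $G$ on these users with $|G|\ge b/(16R^2\varepsilon)$ such that, for every $\Phi$-PDP $k$-pass mechanism, the probabilities of any event on $G$ and on the empty instance differ by a factor of at most $e^{1/2}$. Consequently, every such mechanism has ratio at least $b/(16R^2)$, already for arity 2.*

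All graphs in this subsection are placed on users of budget $\varepsilon$. A *chain* is a sequence of graphs in which consecutive members either have the same summary, at cost 0, or are neighbors, at cost 1. Along a chain of cost $c$, the output probabilities of a private $k$-pass mechanism change by a factor of at most $e^{\varepsilon c}$. Renaming users is free. A chain can be reversed, and it stays valid when a fixed disjoint graph is added to every member.

We construct a cheap chain from the empty graph to a large matching. Identity (4) supplies a *catalyst*, an auxiliary graph that can cheaply produce new edges and then return to its initial state. The catalyst is itself built with a smaller catalyst.

The graphs of Section 4 are too large for this, so we compress them. A *pattern* is a bipartite graph $P$ in which each vertex $a$ has a label $d_a$, a power of two. Let $N$ be a power of two with all $d_a\le\sqrt N$. A *realization* $P[N]$ replaces $a$ by a class of $N/d_a$ users. It replaces each edge $aa'$ by $N/(d_ad_{a'})$ disjoint complete bipartite graphs, in which the users of the two classes have degrees $d_a$ and $d_{a'}$ respectively. Thus $P[N]$ has $N|P|$ edges.

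All users of a class have the same color. It is found by running the color recursion on $P$, with vertex $a$ counting each incident edge $d_a$ times. Hence

$$h_k(P[N])=N\,g(P)$$

for a histogram $g(P)$ that depends neither on $N$ nor on the choice of realization. Each coordinate of $g$ is a $k$-local function of the labeled graph $P$, invariant under label-preserving isomorphisms. The proofs of Lemmas 4.2 and 4.3 therefore apply to $g$.

**Lemma 6.2.** *Let $\Delta=2^\ell\ge2$, and let $P$ be a pattern with labels at most $\Delta$ and maximum degree at most $\delta$. There is a pattern $Q$ with labels at most $\Delta$, maximum degree at most $4^k\delta$, and $|Q|\le4(4\ell)^{2k}|P|$, together with disjoint sets $U,U'$ of vertices labeled $\Delta$, such that $|U|+|U'|\le|Q|$ and*

$$g(Q-U')=g(Q-U)+4^kg(P).$$

*Proof.* Let $(H;X,W)$ be an $s$-triple on a pattern, and let $Z\subseteq W$. Let $H^+$ be the doubled pattern, with labels copied. Let $H^\times$ be $H$ with the labels in $Z$ doubled.

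In both patterns, a vertex $a\in Z$ counts each of its original edges $2d_a$ times. By induction on the passes, every vertex of $H^+$ has the color of its original in $H^\times$. So $g(H^+)=2g(H^\times)$, and the same holds after deleting $X$, $W$, or both. Identity (4) for $g$ becomes

$$J(H;X,W)=J(H^\times;X,W)-\tfrac12J(H^+;X_0,Y_1)-\tfrac12J(H^+-X_0;X_1,Y_0).$$

Apply this at most $\ell$ times, each time letting $Z$ be the vertices of $W$ with label below $\Delta$. The result is one *final* term, in which all of $W$ is labeled $\Delta$, and at most $2\ell$ terms on $(s+1)$-triples. The latter have coefficient $-1/2$, and their patterns have at most twice the size and twice the maximum degree of $H$.

Start from $g(P)=J(P;X,W)$, where $X$ and $W$ are the two sides of $P$, and expand recursively. Terms at level $s=2k+2$ vanish. At most $\sum_{s=1}^{2k+1}(2\ell)^{s-1}\le2(2\ell)^{2k}$ final terms remain. A final term at level $s$ has coefficient $\pm2^{1-s}$, at most $2^{s-1}|P|$ edges, and maximum degree at most $2^{s-1}\delta$.

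Multiply by $4^k$, and absorb the integer $2^{2k+1-s}$ by taking that many disjoint copies. Then split each final interaction as

$$[g(H)-g(H-W)]-[g(H-X)-g(H-X-W)].$$

This expresses $4^kg(P)$ as a sum of at most $4(2\ell)^{2k}$ terms $\pm[g(Q_j)-g(Q_j-W_j)]$. Here $|Q_j|\le4^k|P|$, and $W_j$ is an independent set labeled $\Delta$, so $|W_j|\le|Q_j|$. Let $Q$ be the disjoint union of the $Q_j$. Let $U$ and $U'$ be the unions of the $W_j$ over the positive and negative terms respectively. □

**Lemma 6.3.** *Let $M\ge2$ be a power of two, let $T=4(4\log M)^{2k}$, and let $K$ be the power of two in $[4T,8T)$. Let $A\le M$ be a power of two, and let $P$ be a pattern with labels at most $A$ and maximum degree at most $\delta$. Then there is a chain from the empty graph to $P[A^2]$ of cost at most $K^2A|P|$. Its members have at most $2A^2|P|$ edges and maximum degree at most $A\delta$.*

*Proof.* We use induction on $A$. If $A\le K$, insert the edges one at a time, at cost $A^2|P|\le KA|P|$.

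Otherwise put $\Delta=A/K\ge2$. Let $P_0$ be $P$ without the vertices whose labels exceed $\Delta$. Apply Lemma 6.2 to $P_0$ to get $Q,U,U'$ with $|Q|\le T|P|$. The chain has four stages.

1. Build the catalyst $(Q-U)[\Delta^2]$ by induction. This costs at most $K^2\Delta T|P|=KTA|P|$.
2. Insert the users in the classes of $U$, and delete those in the classes of $U'$. Each class has $\Delta$ users, so this costs at most $\Delta T|P|$. By Lemma 6.2, the result has the same summary as the catalyst together with a disjoint copy of $P_0[4^k\Delta^2]$. Move to that graph for free. Performing this stage $K^2/4^k$ times costs at most $KTA|P|$.
3. Remove the catalyst by reversing stage 1, at cost at most $KTA|P|$. The remaining copies together have the summary of $P_0[A^2]$, so move to that graph for free.
4. Insert the missing classes of $P$. There are at most $2|P|$ of them, each with at most $A^2/(2\Delta)$ users. This costs at most $KA|P|$.

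The total cost is at most $(3T+1)KA|P|\le K^2A|P|$.

The catalyst and its intermediate forms have at most $2\Delta^2T|P|\le A^2|P|$ edges, and degrees at most $4^k\delta\Delta\le A\delta$. The rest of the graph is disjoint from them and has at most $A^2|P|$ edges and degrees at most $A\delta$. □

*Proof of Theorem 6.1.* Let $M$ be the largest power of two not exceeding $b/(2R)$. Then $2\le M\le B$ and $M>b/(4R)$, and the constant of Lemma 6.3 satisfies $K^2\le R$.

Apply that lemma with $A=M$ to a single edge with both labels 1. It builds a matching of $M^2$ edges at cost at most $RM$. All degrees along the way are at most $B$, and at most $4M^2$ users are in use at any time.

Repeat this $q=\lfloor1/(2R\varepsilon M)\rfloor\ge1$ times on disjoint users. This needs at most $4qM^2\le b/\varepsilon$ users and costs at most $1/(2\varepsilon)$. The resulting matching has

$$|G|=qM^2\ge\frac{M}{4R\varepsilon}\ge\frac{b}{16R^2\varepsilon}$$

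edges, which proves the first claim.

A mechanism of ratio $\rho$ outputs 0 on the empty instance with probability at least $2/3$. It therefore outputs 0 on $G$ with probability at least $\frac23e^{-1/2}>\frac13$. Giving threshold 1 to the matched users and 0 to all others shows that $\mathrm{OPT}(G)\le1/\varepsilon$. Hence $\rho\ge\varepsilon|G|$. □

The hard instances involve only one budget. The theorem thus holds whatever the other users' budgets are, and also in standard DP with a small $\varepsilon$.

### 6.2 A Matching One-Pass Mechanism

Lemma 3.3 gives ratio $O(Bt\log t)$ from the capped values alone. It remains to reach a ratio near $1/\varepsilon_{\min}$. We use smooth sensitivity [15] in the manner of [12, 17]: a simple estimator is stable as long as few users are badly overloaded.

**Algorithm 2: One-Pass PDP Sum**

> **Input:** $\mathbf I$ of arity 2, $\Phi$, $B$
>
> 1. Set $\gamma=\varepsilon_{\min}/(3t)$ and $D=(4/\gamma)\ln(20tB)$.
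> 2. For each scale $\lambda$, with $\boldsymbol\tau=\lambda\Phi$ and capped values $x_e$, compute:
>    - $\omega_v=\sum_{e\ni v}x_e/\boldsymbol\tau(v)$ and $F_\lambda=\sum_ex_e-\sum_v\boldsymbol\tau(v)(\omega_v-D)_+$;
>    - $H_\lambda$, the least integer $j\ge0$ such that at most $j$ users have $\omega_v>j$;
>    - $S_\lambda=3t\lambda D\max\{1,\,Be^{-\gamma(D-1-H_\lambda)}\}$;
>    - $\widetilde H_\lambda=H_\lambda+\mathrm{Lap}(1/\gamma)$;
>    - $\widetilde F_\lambda=F_\lambda+S_\lambda Z_\lambda-30t^2\lambda D$, where $Z_\lambda$ is standard Cauchy.
> 3. **Return** the maximum of 0 and all $\widetilde F_\lambda$ with $\widetilde H_\lambda\le D/2$.

**Theorem 6.4.** *For arity 2 and budgets in $[\varepsilon_{\min},1]$, Algorithm 2 is a $\Phi$-PDP one-pass mechanism with ratio $O(t^4/\varepsilon_{\min})$.*

*Proof.* The color $\chi_1(v)$ determines $\omega_v$, $\boldsymbol\tau(v)$ and the number of values that $v$ owns. So $h_1$ determines the number of owners of each color, and hence $F_\lambda$ and $H_\lambda$.

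For privacy, let $\mathbf I$ arise from $\mathbf I'$ by adding values owned by $u$. Every other user shares at most one value with $u$, so their $\omega_v$ rises by at most 1. Thus $H_\lambda$ changes by at most 1, and $\ln S_\lambda$ by at most $\gamma$.

The rise in $\sum_ex_e$, minus the rise in the penalty of $u$, lies in $[0,D\boldsymbol\tau(u)]$. Another user's penalty rises by at most $\boldsymbol\tau(u)$, and only if that user shares a value with $u$ and has $\omega_v>D$ in $\mathbf I$. There are at most $B$ such users, and at most $D$ if $H_\lambda(\mathbf I)\le D$. If instead $H_\lambda(\mathbf I)>D$, then $S_\lambda\ge3t\lambda DB$ on both instances. In either case,

$$|F_\lambda(\mathbf I)-F_\lambda(\mathbf I')|\le\frac{\Phi(u)}{3t}\min\{S_\lambda(\mathbf I),S_\lambda(\mathbf I')\}.$$

The logarithm of a Cauchy density of scale $S$ is $(1/S)$-Lipschitz in its center and 1-Lipschitz in $\ln S$. So $\widetilde F_\lambda$ costs user $u$ at most $2\Phi(u)/(3t)$, and $\widetilde H_\lambda$ costs at most $\gamma\le\Phi(u)/(3t)$. Composition over the $t$ scales gives $\Phi$-PDP.

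For utility, with probability more than $2/3$ all Laplace terms are at most $D/4$ in absolute value and all $|Z_\lambda|\le10t$. Assume this event. Every accepted scale then has $H_\lambda\le3D/4$, and hence $S_\lambda=3t\lambda D$. So

$$F_\lambda-60t^2\lambda D\le\widetilde F_\lambda\le\mathrm{Sum}(\mathbf I).$$

In particular, the empty instance yields 0. For a nonempty instance, take $\lambda^*$ from (3), and let $y$ solve (1) at that scale. Then

$$\sum_v\boldsymbol\tau(v)(\omega_v-1)_+\le2\sum_e(x_e-y_e)\le2\,\mathrm{OPT}\le2\lambda^*.$$

The first inequality gives $\mathrm{Sum}-F_{\lambda^*}\le2(\mathrm{Sum}-\mathrm{LP}_{\lambda^*\Phi})\le2\,\mathrm{OPT}$. The whole line shows that at most $2/\varepsilon_{\min}$ users have $\omega_v>2$. Thus $H_{\lambda^*}\le3/\varepsilon_{\min}\le D/4$, and $\lambda^*$ is accepted. The error is at most $(2+120t^2D)\,\mathrm{OPT}$, and $D=O(t^2/\varepsilon_{\min})$. □

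## 7 CONCLUSION AND FUTURE DIRECTIONS

We have shown that the linear program in personalized truncation has no good substitute in either of our two few-pass models. For local rules, each further pass saves two logarithmic factors of sensitivity. For mechanisms that use identities only as join keys, with two owners per value and enough users at the smallest budget, any constant number of passes is within polylogarithmic factors of one pass.

The bounds are worst-case and asymptotic, and the constants in Theorem 6.1 are too large to predict behavior at benchmark sizes. Two questions remain open. The first is whether polynomial savings begin at $\log B/\log\log B$ passes or only at $\log B$. The second concerns mechanisms that use both user identities and data-dependent noise, which neither lower bound covers. A model for them must limit the size of the aggregates, since otherwise one pass could collect the whole instance.
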